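\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ent}{Ent}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Truncated Gaussians, Stein's Kernels and High Dimensional CLTs for Nearly Gaussian Strongly Log-Concave Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $e^{-V}$ be a centered density on $\bbr^d$ with covariance $\Sigma$ and with $\Hess(V)\geq(1-\eps)\Sigma^{-1}$, where $0<\eps\leq1/e$. Arras and Houdr\'e bounded the $1$-Wasserstein error in the central limit theorem for $n$ such summands by a multiple of $\sqrt{\eps/n}$. We study how far this can be improved. For $n\geq C\log(1/\eps)$, the worst error, in both $W_1$ and $W_2$, is $\eps\sqrt{\log(1/\eps)\Tr(\Sigma)/n}$ up to absolute constants, for every $d$ and $\Sigma$. Products of truncated Gaussians give the lower bound. They also show that this rate cannot hold in all dimensions when $n=o(\log(1/\eps))$. For fixed $n$ and $\Sigma=I_d$, the best exponent $\theta$ in a bound $C(n,\theta)\sqrt d\,\eps^\theta$ lies between $1-C/n$ and $n/(n+1)$. For $W_2$ in dimension one it equals $n/(n+1)$.
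\end{abstract}

\section*{Introduction}

A centered density $e^{-V}$ with covariance $\Sigma$ and with $\Hess(V)\geq\Sigma^{-1}$ is Gaussian. Under the weaker hypothesis $\Hess(V)\geq(1-\eps)\Sigma^{-1}$, the error in the central limit theorem should therefore vanish with $\eps$ as well as with $1/n$. Arras and Houdr\'e \cite[Theorem 3.3 and Remark 3.6]{AH} proved that the law $\mu_n$ of the normalized sum of $n$ independent copies satisfies
\begin{equation}\label{AH}
W_1(\mu_n,\gamma_\Sigma)\leq\|\Sigma^{-\frac12}\|_{op}\|\Sigma\|_{HS}\sqrt{\frac{\eps}{(1-\eps)n}}.
\end{equation}
Their argument uses the hypothesis only through a Poincar\'e inequality, and under that assumption alone the square root is optimal. For strongly log-concave laws, it turns out that the correct power of $\eps$ depends on the number of summands. It is $1/2$ for one summand, it never exceeds $n/(n+1)$, and it tends to $1$. For $\eps\leq1/e$ and $n\geq C\log(1/\eps)$, we obtain the exact order
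\[
\sup_\mu W_1(\mu_n,\gamma_\Sigma)\asymp\sup_\mu W_2(\mu_n,\gamma_\Sigma)\asymp\eps\sqrt{\frac{\log(1/\eps)\Tr(\Sigma)}{n}}.
\]
The first section collects the tools. The second one contains the examples and the lower bounds (Theorem \ref{thm:lower}). To see that high dimensional examples cannot do much better, the third section bounds the third moment tensor of a strongly log-concave law by the defect of its covariance, and integrates this bound along stochastic localization. The fourth section deduces the matching upper bound (Theorem \ref{thm:large}) and, for $\Sigma=I_d$ and every $n$, the exponent $1-C/n$ (Theorem \ref{thm:fixed}). It ends with a comparison with earlier work. An estimate for matrix-valued functions of a Gaussian vector is proved in the Appendix.

\section{Notations and Preliminaries}

The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. We write $\langle\cdot;\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Hilbert--Schmidt) product and norm of vectors, matrices and tensors, and $\|\xi\|_2=(\bbe\|\xi\|^2)^{1/2}$. The law $\gamma_\Sigma$ is centered Gaussian with nondegenerate covariance $\Sigma$, and $G,G_1,G_2,\dots$ are standard Gaussian vectors, with law $\gamma$. The Wasserstein distance $W_p$ between random vectors is that between their laws. Everywhere,
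\[
0<\eps\leq1/e,\qquad\kappa=1-\eps,\qquad L=\log(1/\eps)\geq1.
\]
Let $\mathcal M(\Sigma,\eps)$ be the set of centered laws $e^{-V}dx$ with covariance $\Sigma$ for which $V(x)-\kappa\langle x;\Sigma^{-1}x\rangle/2$ is convex, the value $+\infty$ being allowed. This set increases with $\eps$. Our object of study is
\[
\Delta_p(\Sigma,n,\eps)=\sup_{\mu\in\mathcal M(\Sigma,\eps)}W_p(\mu_n,\gamma_\Sigma),\qquad p=1,2,
\]
where $\mu_n$ is the law of $n^{-1/2}$ times a sum of $n$ independent vectors with law $\mu$. The Ornstein--Uhlenbeck semigroup of $\gamma_\Sigma$ preserves $\mathcal M(\Sigma,\eps)$, by (a) below. Hence $\Delta_p$ is unchanged if $V$ is required to be finite and smooth, as in \cite{AH}. We assume this when proving upper bounds.

A random vector is \emph{strongly log-concave} (SLC) if it has a log-concave density with respect to $\gamma$. The following facts are known.
\begin{enumerate}
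\item[(a)] Marginals of SLC vectors are SLC. So is $\sum_ja_jX_j$ if the $X_j$ are independent and SLC and $0<\sum_ja_j^2\leq1$. An SLC vector satisfies $\operatorname{Var}f(X)\leq\bbe\|\nabla f(X)\|^2$. See \cite{SW}.
\item[(b)] (Caffarelli \cite{Caf}.) The optimal quadratic transport map from $\gamma$ to an SLC law is $1$-Lipschitz. It is thus of the form $x-\nabla\Psi(x)$, with $\Psi$ convex and $\nabla\Psi$ $1$-Lipschitz.
\item[(c)] (Fathi \cite[Corollary 2.4]{Fa}.) A centered SLC vector $X$ has a symmetric Stein's kernel $\tau$ with $0\leq\tau\leq I_d$. That is, $\bbe Xf(X)=\bbe\tau(X)\nabla f(X)$ for smooth $f$ with $f,\nabla f$ of polynomial growth.
\item[(d)] (Harg\'e \cite{Ha}.) A centered SLC vector satisfies $\bbe f(X)\leq\bbe f(G)$ for convex $f$. By Strassen's theorem there is a coupling with $\bbe[G|X]=X$. It can be chosen measurably when the law of $X$ depends measurably on a parameter \cite{LV}.
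\end{enumerate}
If $U$ has density $e^{-V}$, its score is $\rho_U=\nabla V(U)$, its relative Fisher information is $\mathcal I(U)=\|U-\rho_U\|_2^2$, and $\Ent(U)$ is its entropy relative to $\gamma$. The inequalities of Talagrand \cite{Ta1} and Gross read $W_2(U,G)^2\leq2\Ent(U)\leq\mathcal I(U)$.

Call $X$ \emph{admissible} if it is centered and SLC, with covariance $\kappa I_d$ and a smooth positive density. Given independent copies $X_j$, set $U_n=(n\kappa)^{-1/2}\sum_{j\leq n}X_j$. For smooth $\mu\in\mathcal M(\Sigma,\eps)$, the law $\mu_n$ is that of $\Sigma^{1/2}U_n$ for some admissible $X$. In this case $I_d-\tau(X)$ lies between $0$ and $I_d$ and has mean $\eps I_d$, so that
\begin{equation}\label{tau}
\bbe(\tau(X)-\kappa I_d)^2\leq\eps\kappa I_d.
\end{equation}
The computation in the next lemma is that of \cite{LNP}.

\begin{lem}\label{lem:smooth}
Let $X$ be admissible and let $X'=\sqrt\kappa X+\sqrt{\eps\kappa}\,G$, with $G$ independent of $X$. Then $X'$ is admissible and $\bbe\rho_{X'}\rho_{X'}^T\leq3I_d$. Its normalized sums $U'_n$ satisfy
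\[
W_2(\Sigma^{\frac12}U_n,\Sigma^{\frac12}U_n')\leq\eps\sqrt{\Tr(\Sigma)/(\kappa n)}.
\]
\end{lem}

\begin{proof}
Admissibility follows from (a). Let $N=(n\kappa)^{-1}\sum_j(\tau(X_j)-\kappa I_d)$, so that $\bbe N^2\leq\eps(\kappa n)^{-1}I_d$. Let $U^\theta=\cos\theta\,U_n+\sin\theta\,G$. By (c) and Gaussian integration by parts,
\[
U^\theta-\rho_{U^\theta}=\frac{\cos^2\theta}{\sin\theta}\,\bbe[NG\,|\,U^\theta].
\]
The laws of $U^\theta$ solve the continuity equation with velocity $-\tan\theta\,(U^\theta-\rho_{U^\theta})$. The $W_2$-speed of $\Sigma^{1/2}U^\theta$ is therefore at most $\cos\theta\sqrt{\eps\Tr(\Sigma)/(\kappa n)}$. Integrating up to $\sin\theta=\sqrt\eps$, where $U^\theta$ has the law of $U_n'$, gives the last claim. For this $\theta$ and $n=1$, the left side of the display has covariance $\bbe\rho_{U^\theta}\rho_{U^\theta}^T-I_d$, and the right side has covariance at most $\kappa I_d$. Since $X'=\sqrt\kappa\,U^\theta$ and $(1+\kappa)/\kappa\leq3$, the bound on the score follows.
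\end{proof}

\section{Truncated Gaussians and Lower Bounds}

In this section $\varphi$ and $\Phi=1-\bar\Phi$ are the standard normal density and distribution function. The examples are obtained by cutting off one tail of $\varphi$.

\begin{thm}\label{thm:lower}
Let $0<\eps\leq1/e$.

(i) For all $d,n\geq1$ and all $\Sigma$,
\[
\Delta_1(\Sigma,n,\eps)\geq c\,\eps\sqrt{\frac{L\Tr(\Sigma)}n}\,\min\Big(1,\frac nL\Big).
\]

(ii) For all $1\leq n\leq L$,
\[
\liminf_{d\to\infty}\frac{\Delta_1(I_d,n,\eps)}{\sqrt d}\geq\Delta_2(1,n,\eps)\geq c\Big(\frac nL\Big)^2\eps^{\frac n{n+1}}.
\]
\end{thm}

\begin{proof}
\emph{Reduction to $d=1$.} Let $\nu\in\mathcal M(1,\eps)$ and $\Sigma=\operatorname{diag}(\sigma_i)$. The image of $\nu^{\otimes d}$ under $\Sigma^{1/2}$ belongs to $\mathcal M(\Sigma,\eps)$. If $h$ is $1$-Lipschitz on $\bbr$, then $\Tr(\Sigma)^{-1/2}\sum_i\sigma_ih(x_i/\sqrt{\sigma_i})$ is $1$-Lipschitz on $\bbr^d$. Hence $\Delta_1(\Sigma,n,\eps)\geq\sqrt{\Tr(\Sigma)}\,\Delta_1(1,n,\eps)$.

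Next, in any coupling of $U\sim\nu_n^{\otimes d}$ and $G$, the quantity $\|U-G\|/\sqrt d$ is at least the $W_2$ distance between the empirical measures of their coordinates. The expected $W_2$ distances from these to $\nu_n$ and to $\gamma_1$ tend to $0$ as $d\to\infty$. This proves the first inequality in (ii).

\emph{The example.} By monotonicity in $\eps$, we may assume that $\eps$ is below an absolute constant. Let $\xi$ be a standard normal variable conditioned on $(-\infty,R]$. It is SLC, with mean $-m$ and variance $1-m(R+m)$, where $m=\varphi(R)/\Phi(R)$. Choose $R\geq3$ with $m(R+m)=\eps$, and put $\delta=\bar\Phi(R)$. Then
\[
R^2\asymp L,\qquad m\leq\eps/R,\qquad\delta\asymp\eps/R^2,\qquad e^{R^2/2}\geq1/\eps.
\]
The law $\nu$ of $(\xi+m)/\sqrt\kappa$ belongs to $\mathcal M(1,\eps)$. Let $S=n^{-1/2}\sum_j\xi_j$, with independent copies $\xi_j$, and let $\zeta=(S+\sqrt n\,m)/\sqrt\kappa\sim\nu_n$.

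\emph{Proof of (i).} With $\psi=\log\Phi$, one has $\bbe e^{iu(\xi+m)}=e^{-u^2/2+w(u)}$, where
\[
w(u)=\sum_{j\geq2}\psi^{(j)}(R)\frac{(-iu)^j}{j!},\qquad\psi''(R)=-\eps,\qquad\psi'''(R)=\eps(R+2m)-m.
\]
For complex $|z|\leq1/R$, we have $|\Phi(R+z)-1|\leq C\varphi(R)/R\leq C\eps/R^2$. Cauchy's estimates give $|\psi^{(j)}(R)|/j!\leq C\eps R^{j-2}$. So, for a small absolute $c_1$ and $0<u\leq c_1/R$,
\[
|w(u)|\leq\eps u^2,\qquad\operatorname{Im}w(u)\geq\eps Ru^3/12.
\]
Take $t=\min(1,c_1\sqrt n/R)$ and $u=t/\sqrt n$. Then $|nw(u)|\leq\eps$, and
\[
tW_1(\nu_n,\gamma_1)\geq\bbe\sin(t\sqrt\kappa\,\zeta)=e^{-t^2/2}\operatorname{Im}e^{nw(u)}\geq c\,\eps Rt^3/\sqrt n.
\]

\emph{Proof of (ii).} Let $\lambda=R^2/n$. If $\lambda$ is bounded by an absolute constant, then so is $\eps^{-1/(n+1)}$, and (i) suffices. Assume now that $\lambda$ is large, and set
\[
x=\frac{2R\sqrt n}{n+1},\qquad y=\frac{R\sqrt{n(n-1)}}{n+1},\qquad q=\delta e^{(R^2-y^2)/2},\qquad h=\frac{nq}{12x}.
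\]
Then $\lambda\leq x^2\leq4\lambda$ and $R^2-y^2=R^2(3n+1)/(n+1)^2\geq\lambda$. Since $n\delta\asymp\eps/\lambda$, it follows that $q\geq2\delta$ and $h\geq3\eps x$. Also $nq\leq1$, because $q\leq\varphi(y)/R$, $n\leq R^2$, and $y^2\geq2R^2/9$ when $n\geq2$. Finally $q\leq\bar\Phi(y)$, because $\bar\Phi/\varphi$ decreases.

Let $n\geq2$. Given $n^{-1/2}\sum_jG_j=z$, the variables $G_j$ are Gaussian and negatively correlated, with mean $z/\sqrt n$ and variance $1-1/n$. By Slepian's inequality, for $z\geq x$ they are all at most $R$ with conditional probability at most $\Phi(y)^n$. Therefore
\[
\bbp(S>x)\leq\bar\Phi(x)\Big(\frac{1-q}{1-\delta}\Big)^n\leq\bar\Phi(x)e^{-nq/2}\leq\bar\Phi(x+2h),
\]
where the last step uses $\varphi(t)/\bar\Phi(t)\leq t+1\leq3x$ on $[x,x+2h]$. For $n=1$ the same bound holds, since $\bbp(S>x)=0$.

As $\kappa^{-1/2}\leq1+\eps$, we have $(x+\sqrt n\,m)/\sqrt\kappa\leq x+3\eps x\leq x+h$. So the increasing map $T$ sending $\gamma_1$ to $\nu_n$ satisfies $T(x+2h)\leq x+h$. By (a) and (b), $T$ is $(1+\eps)$-Lipschitz. Hence $t-T(t)\geq h/2$ on $[x+2h,x+2h+1/x]$, an interval of Gaussian measure at least $c\varphi(x)/x$. Consequently
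\[
W_2(\nu_n,\gamma_1)\geq c\,\frac{n\delta}{x^{3/2}}\exp\Big(\frac{R^2-y^2}2-\frac{x^2}4\Big)=c\,\frac{n\delta}{x^{3/2}}\exp\Big(\frac{R^2}{2(n+1)}\Big).
\]
The right side is at least $c\lambda^{-7/4}\eps^{n/(n+1)}$, and $\lambda\asymp L/n$.
\end{proof}

The exponent $n/(n+1)$ is that of Nelson's hypercontractive inequality at correlation $n^{-1/2}$. In dimension one, this inequality shows that it is exact.

\begin{prop}\label{prop:one}
For all $n\geq1$ and $0<\eps\leq1/e$, $\Delta_2(1,n,\eps)\leq C^n\eps^{n/(n+1)}$.
\end{prop}

\begin{proof}
Let $X$ be admissible, with density $f=e^{-\phi}$ relative to $\gamma_1$. Stein's bound $d_{TV}(X,G)\leq2\bbe|1-\tau(X)|$ (see \cite{NP}) gives $\|f-1\|_{L^1(\gamma_1)}\leq4\eps$. Integration by parts gives $\bbe\phi'(X)=0$ and $\bbe X\phi'(X)=\eps$. By convexity, for all $y$,
\[
\phi(y)\geq\bbe[\phi(X)+\phi'(X)(y-X)]\geq\phi(0)-\eps.
\]
A log-concave density of variance $\kappa$ is at most $\kappa^{-1/2}$, so $f\leq e^\eps\sqrt{2\pi/\kappa}\leq5$. Thus $|\prod_jf(G_j)-1|\leq5^n\sum_j|f(G_j)-1|$. Condition on $n^{-1/2}\sum_jG_j$ and apply Nelson's inequality. The relative density $f_n$ of $\sqrt\kappa\,U_n$ then satisfies
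\[
\|f_n-1\|_{L^2(\gamma_1)}\leq n5^n\|f-1\|_{L^{1+1/n}(\gamma_1)}\leq4n5^n\eps^{\frac n{n+1}}.
\]
Conclude with $\Ent(\sqrt\kappa\,U_n)\leq\|f_n-1\|^2_{L^2(\gamma_1)}$, Talagrand's inequality and $W_2(U_n,\sqrt\kappa\,U_n)\leq\eps$.
\end{proof}

\begin{rem}
Theorem 3.3 of \cite{AH} has the factor $\sqrt{(U-1)/n}$, where $U$ is the normalized Poincar\'e constant. As $U\to1$, this factor is optimal for every $n$. Indeed, the gamma law of shape $a\geq2$ has $U=(1+1/a)^2$, with increasing eigenfunction $(x-a-1)e^{x/(a+1)}$. Its standardized sums are standardized gamma variables of shape $na$, and the test function $\sin$ gives $W_1\geq c/\sqrt{na}$. So a better power of $\eps$ in \eqref{AH} cannot come from the Poincar\'e inequality alone.
\end{rem}

\section{Third Moment Tensors and Stochastic Localization}

The proof of Proposition \ref{prop:one} rests on total variation, and in high dimension an admissible law can be almost singular with respect to $\gamma$. The next estimate replaces hypercontractivity.

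\begin{prop}\label{prop:third}
Let $X$ be a centered SLC vector in $\bbr^d$ and let $E=I_d-\operatorname{Cov}(X)$. Then, for all $0<\delta\leq1/2$,
\[
\|\bbe X^{\otimes3}\|^2\leq C\log(1/\delta)\big(\|E\|^2+d\delta^2\big).
\]
\end{prop}

\begin{proof}
In this proof, subscripts denote coordinates. Let $H=I_d-\tau(X)$, so that $0\leq H\leq I_d$ and $\bbe H=E$.

\emph{Step 1: two symmetries.} By (c), $\bbe X_iX_jX_k=\bbe\tau_{ij}X_k+\bbe\tau_{ik}X_j$. Permuting the indices and using the symmetry of $\tau$ gives
\[
T_{ijk}:=\bbe H_{ij}X_k=-\tfrac12\bbe X_iX_jX_k.
\]
Likewise, expand $\bbe X_iX_jX_kX_l$ by applying (c) to each of its four factors. Adding the first two expansions and subtracting the last two gives $\bbe\tau_{ij}X_kX_l=\bbe\tau_{kl}X_iX_j$. Equivalently,
\begin{equation}\label{pair}
\bbe H_{ij}(X_kX_l-\delta_{kl})=\bbe H_{kl}(X_iX_j-\delta_{ij}).
\end{equation}

\emph{Step 2: dyadic blocks.} Take $E$ diagonal, with entries $e_i\in[0,1]$. Let $M=\lceil\log_2(1/\delta)\rceil$ and $\ell=M+1$. Put
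\[
I_r=\{i:2^{-r-1}<e_i\leq2^{-r}\}\quad(0\leq r<M),\qquad I_M=\{i:e_i\leq2^{-M}\}.
\]
Fix $r$ with $I_r\neq\emptyset$, and write $I=I_r$, $J=\bigcup_{r'>r}I_{r'}$, $p=|I|$, $\eta=2^{-r}$. We claim that
\begin{equation}\label{blocks}
\sum_{i,i'\in I}\sum_{k\leq d}T_{ii'k}^2\leq2p\eta^2\ell,\qquad\sum_{i\in I}\sum_{j,k\in J}T_{ijk}^2\leq C(p\eta^2\ell+\|E\|^2).
\end{equation}
Up to a permutation, every triple occurs in one of these sums for some $r$. There are at most $\ell$ blocks, and $\sum_r|I_r|4^{-r}\leq4\|E\|^2+d\delta^2$. So \eqref{blocks} implies the proposition.

Couple $X$ and $G$ as in (d). Lemma \ref{lem:gauss} of the Appendix, whose notation we now use, applies to $\widehat H=\bbe[H_{II}|G]$. Since $\bbe\widehat HG_k=\bbe H_{II}X_k$, part (i) of that lemma gives the first bound in \eqref{blocks}. For the second bound, we may assume that $J\neq\emptyset$.

\emph{Step 3: fourth moments.} Define a symmetric operator $A$ on $\bbr^{I\times J}$ by $A_{ik,i'l}=\bbe H_{ii'}(X_kX_l-\delta_{kl})$. For $P\in\mathcal P$, the map $y\mapsto\langle H_{II};P[y]\rangle$ is a nonnegative quadratic form. Jensen's inequality given $X$ and Lemma \ref{lem:gauss}(ii) yield
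\[
\langle A;P\rangle=\bbe\langle H_{II};P[X]-\Tr_JP\rangle\leq\bbe\langle\widehat H;P[G]-\Tr_JP\rangle\leq6p\eta\ell.
\]
It follows that there are positive semidefinite operators $A_1,A_2$ on $\bbr^{I\times J}$ and $D$ on $\bbr^J$ with
\begin{equation}\label{dual}
A\leq A_1+A_2+\Id\otimes D,\qquad\Tr A_1+\sqrt{p\ell}\,\|A_2\|+\Tr D\leq6p\eta\ell.
\end{equation}
Indeed, the operators admitting such a majorant form a closed convex set. Its support function at $P$ is infinite unless $P\geq0$, in which case it equals
\[
6p\eta\ell\max\big(\|P\|_{op},\ \|P\|/\sqrt{p\ell},\ \|\Tr_IP\|_{op}\big).
\]
So $A$ cannot be separated from this set.

\emph{Step 4: factorization.} Define $\mathcal T:\bbr^{I\times J}\to\bbr^J$ by $(\mathcal TS)_j=\sum_{i,k}T_{ijk}S_{ik}$. Then $\langle u;\mathcal TS\rangle=\bbe\langle u;H_{JJ}S^TX_I\rangle$. By \eqref{pair},
\[
\bbe\langle S^TX_I;H_{JJ}S^TX_I\rangle=\langle S;(A+\Id\otimes E_J)S\rangle,\qquad E_J:=\bbe H_{JJ}.
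\]
With $F=E_J+D$, the Cauchy--Schwarz inequality and \eqref{dual} give
\[
\langle u;\mathcal TS\rangle^2\leq\langle u;E_Ju\rangle\,\langle S;(A_1+A_2+\Id\otimes F)S\rangle.
\]
Hence there are contractions $\Theta_1,\Theta_2,\Theta_3$ such that
\[
\mathcal T=E_J^{\frac12}\Theta_1A_1^{\frac12}+E_J^{\frac12}\Theta_2A_2^{\frac12}+E_J^{\frac12}\Theta_3(\Id\otimes F^{\frac12})=:\mathcal T_1+\mathcal T_2+\mathcal T_3.
\]
Since $E_J\leq\eta\Id$, we obtain
\[
\|\mathcal T_1\|^2\leq\eta\Tr A_1\leq6p\eta^2\ell,\qquad\|\mathcal T_2\|^2\leq\|E_J\|\|A_2\|\leq6\eta\sqrt{p\ell}\,\|E\|.
\]
Now use an orthonormal basis of $\bbr^J$ in which $F=\operatorname{diag}(f_j)$. Row $j$ of $E_J^{1/2}\Theta_3$ has squared norm at most $(E_J)_{jj}$. Therefore
\[
\sum_{i,j,k:\,f_k\leq f_j}(\mathcal T_3)_{j,ik}^2\leq\sum_jf_j(E_J)_{jj}=\Tr(FE_J)\leq\|E\|^2+6p\eta^2\ell.
\]
As $T_{ijk}$ is symmetric in $(j,k)$, the entries with $f_k\leq f_j$ carry at least half of $\|\mathcal T\|^2$. The last three estimates thus prove the second bound in \eqref{blocks}.
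\end{proof}

We apply this along Eldan's stochastic localization \cite{El}, in the form presented in \cite{KL}. Let $X$ be admissible, let $B$ be an independent standard Brownian motion, and let $(\mathcal F_t)$ be the filtration of $Y_t=tX+B_t$. Given $\mathcal F_t$, the law of $X$ is the original one reweighted by $e^{\langle Y_t;x\rangle-t\|x\|^2/2}$. Denote its mean by $m_t$ and its covariance by $\Gamma_t$. For an $(\mathcal F_t)$-Brownian motion $\widetilde B$,
\begin{gather*}
dY_t=m_t\,dt+d\widetilde B_t,\qquad dm_t=\Gamma_t\,d\widetilde B_t,\\
d\Gamma_t=\bbe[(X-m_t)^{\otimes3}|\mathcal F_t]\,d\widetilde B_t-\Gamma_t^2\,dt.
\end{gather*}
Given $\mathcal F_t$, the vector $X^{(t)}=\sqrt{1+t}\,(X-m_t)$ is centered and SLC. Thus $E_t=I_d-(1+t)\Gamma_t$ lies between $0$ and $I_d$. Moreover,
\[
v_t:=Y_t-(1+t)m_t=\int_0^tE_u\,d\widetilde B_u.
\]

\begin{cor}\label{cor:loc}
There is an absolute constant $b>0$ such that, for admissible $X$ and $0\leq t\leq s$,
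\[
\|E_t\|_2\leq\beta_s,\qquad\|v_t\|_2\leq\sqrt s\,\beta_s,\qquad\text{where }\beta_s=\sqrt{2d}\,\eps^{1-bs}.
\]
\end{cor}

\begin{proof}
The drift of $E_t$ is $-\Gamma_tE_t$. By It\^o's formula and Proposition \ref{prop:third} with $\delta=\eps$,
\begin{align*}
\frac d{dt}\bbe\|E_t\|^2&=-2\bbe\Tr(\Gamma_tE_t^2)+\frac1{1+t}\bbe\big\|\bbe[(X^{(t)})^{\otimes3}|\mathcal F_t]\big\|^2\\
&\leq CL\big(\bbe\|E_t\|^2+d\eps^2\big).
\end{align*}
Since $E_0=\eps I_d$, Gronwall's lemma gives $\bbe\|E_t\|^2\leq2d\eps^2e^{CLt}$. It\^o's isometry gives the bound on $v_t$.
\end{proof}

\begin{rem}
Proposition \ref{prop:third} is in the spirit of Talagrand's inequality between two consecutive Fourier levels \cite{Ta2}. The idea of integrating such an inequality along a martingale appears in \cite{EG}. Sorting the entries of a symmetric $3$-tensor by eigenvalue size is used by Guan \cite{Gu}. Chen and Klartag \cite{CK} and Letwin \cite{Le} use the kernel in (c) to bound third moments of general isotropic log-concave laws. Here the bound has to be quadratic in the defect $E$, up to a single logarithm.
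\end{rem}

\section{Upper Bounds and High Dimensional CLTs}

Corollary \ref{cor:loc} describes one summand seen through Gaussian noise. In the central limit theorem the noise is the sum of the other summands, which need not have a Gaussian factor. We deal with this by polynomial approximation when $n$ is large, and by a coupling in general.

\begin{lem}\label{lem:fisher}
There is an absolute constant $C_0$ with the following property. If $X$ is admissible, $\bbe\rho_X\rho_X^T\leq3I_d$ and $n\geq C_0L$, then $\mathcal I(U_n)\leq Cd\eps^2L/n$.
\end{lem}

\begin{proof}
For a vector field $g$, let $\Lambda(g)=\bbe[\langle X;g(X)\rangle-\kappa\operatorname{div}g(X)]$, and abbreviate $\|\nabla^jg(X)\|_2$ to $\|\nabla^jg\|_2$. Let $Z=X_1+\dots+X_n$. Fix $f\in\mathcal C_c^\infty(\bbr^d,\bbr^d)$ with $\|f(Z)\|_2\leq1$, and put $g(x)=\bbe f(x+Z-X_1)$. Then
\[
\bbe\langle Z-n\kappa\rho_Z;f(Z)\rangle=n\Lambda(g),\qquad\mathcal I(U_n)=\|Z-n\kappa\rho_Z\|_2^2/(n\kappa).
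\]
So it suffices to prove that $|\Lambda(g)|\leq C\eps\sqrt{dL}/n$.

\emph{Step 1: derivatives of $g$.} Let $1\leq j\leq n/2$ and let $u$ be a $j$-tensor of norm one. For subsets $K\subset\{2,\dots,n\}$ of size $j$, the variables $\langle u;\bigotimes_{i\in K}\rho_{X_i}\rangle$ are orthogonal, with second moments at most $3^j$. Their average $\xi$ thus satisfies
\[
\bbe\xi^2\leq3^j\binom{n-1}j^{-1}\leq j!\,(6/n)^j.
\]
For each component $f_\alpha$ of $f$, integration by parts gives $\langle u;\nabla^jg_\alpha(x)\rangle=\bbe\xi f_\alpha(x+Z-X_1)$. Apply the Cauchy--Schwarz inequality, optimize over $u$, sum over $\alpha$ and integrate in $x$. This gives
\begin{equation}\label{deriv}
\|\nabla^jg\|_2^2\leq j!\,(6/n)^j.
\end{equation}

\emph{Step 2: polynomial fields.} We claim that, for every polynomial field $q$,
\begin{equation}\label{poly}
\Lambda(q)^2\leq\frac{Cd\eps^2}L\sum_{j\geq2}\frac{L^j}{j!}\|\nabla^jq\|_2^2.
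\end{equation}
Since $\Lambda$ vanishes on affine fields, assume that $\bbe q(X)=0$ and $\bbe\nabla q(X)=0$. Then $\|q\|_2\leq\|\nabla q\|_2\leq\|\nabla^2q\|_2$ by (a). Let $s=1/L$, and let $h$ be the polynomial field with $\bbe h(x+\sqrt LG)=q(x)$. The Hermite expansion gives
\[
\|h(Y_s/s)\|_2^2=\sum_{j\geq0}\frac{L^j}{j!}\|\nabla^jq\|_2^2\leq5\sum_{j\geq2}\frac{L^j}{j!}\|\nabla^jq\|_2^2.
\]
By Gaussian integration by parts and conditioning on $\mathcal F_s$,
\[
\Lambda(q)=\bbe\langle X-\kappa B_s;h(Y_s/s)\rangle=\bbe\langle\eps m_s-\kappa v_s;h(Y_s/s)\rangle.
\]
Now $\|m_s\|_2\leq\sqrt{ds}$, and $\|v_s\|_2\leq C\eps\sqrt{ds}$ by Corollary \ref{cor:loc}. This proves \eqref{poly}.

\emph{Step 3: approximation.} Let $k=\lfloor n/(6e^2)\rfloor$. If $C_0$ is large, then $k\geq\max(2L,n/50)$ and $6L/n\leq1/2$. Choose a polynomial field $q$ of degree less than $k$ with $\bbe\nabla^j(g-q)(X)=0$ for $0\leq j<k$, which is a triangular linear system. By the Poincar\'e inequality and \eqref{deriv},
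\[
\|\nabla^j(g-q)\|_2\leq\|\nabla^kg\|_2\leq(6k/n)^{k/2}\leq e^{-k},\qquad j\leq k.
\]
The sum in \eqref{poly} is therefore at most
\[
2\sum_{j\geq2}(6L/n)^j+2e^{L-2k}\leq CL^2/n^2,
\]
and $|\Lambda(q)|\leq C\eps\sqrt{dL}/n$. Finally, (c) and \eqref{tau} give
\[
|\Lambda(g-q)|\leq\sqrt{d\eps}\,\|\nabla(g-q)\|_2\leq\sqrt{d\eps}\,e^{-k}\leq C\eps\sqrt d/n.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:large}
For all $d\geq1$, all nondegenerate $\Sigma$, all $0<\eps\leq1/e$ and all $n\geq C_0\log(1/\eps)$,
\[
\Delta_1(\Sigma,n,\eps)\asymp\Delta_2(\Sigma,n,\eps)\asymp\eps\sqrt{\frac{\log(1/\eps)\Tr(\Sigma)}n}.
\]
Conversely, if $n$ and $\eps$ are such that $\Delta_1(I_d,n,\eps)\leq K\eps\sqrt{d\log(1/\eps)/n}$ for all $d$, then $n\geq c(K)\log(1/\eps)$, where $c(K)>0$ depends only on $K$.
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}(i), and $\Delta_1\leq\Delta_2$. For the upper bound, let $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_1\geq\dots\geq\sigma_d$, and put $\sigma_{d+1}=0$. By Lemma \ref{lem:smooth}, it is enough to treat $U_n'$.

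Let $D_i$ be the relative entropy of the first $i$ coordinates of $U_n'$, with $D_0=0$. Marginals of admissible vectors are admissible, so Lemmas \ref{lem:smooth} and \ref{lem:fisher} give $D_i\leq Ci\eps^2L/n$. As in \cite{Ta1}, couple $U_n'$ and $G$ one coordinate at a time. By the one-dimensional Talagrand inequality and the chain rule for entropy, coordinate $i$ has mean square error at most $2(D_i-D_{i-1})$. Hence
\[
W_2(\Sigma^{\frac12}U_n',\Sigma^{\frac12}G)^2\leq2\sum_i(\sigma_i-\sigma_{i+1})D_i\leq C\eps^2L\Tr(\Sigma)/n.
\]
For the converse, if $n\leq L$, Theorem \ref{thm:lower}(ii) gives $c(n/L)^{5/2}e^{L/(2n)}\leq K$. This bounds $L/n$ in terms of $K$.
\end{proof}

Below the threshold, we replace the summands by Gaussian vectors one at a time. The next lemma bounds the cost of one replacement.

\begin{lem}\label{lem:swap}
Let $X$ be admissible, let $s>0$, and let $\sqrt sZ$ be SLC, with $Z$ independent of $X$ and of $G$. Then
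\[
W_2(X+Z,G+Z)\leq\sqrt s\,\beta_s+2\sqrt{\beta_sW_2(\sqrt sZ,G)}.
\]
\end{lem}

\begin{proof}
Set $m'=\int_0^s(1+t)^{-1}d\widetilde B_t$ and $Y'=(1+s)m'$. Then
\[
m'-m_s=\int_0^s\frac{E_t}{1+t}\,d\widetilde B_t,\qquad Y'-Y_s=(1+s)\int_0^s\frac{v_t}{(1+t)^2}\,dt.
\]
By Corollary \ref{cor:loc}, both $\|m'-m_s\|_2$ and $\|Y'-Y_s\|_2/s$ are at most $\sqrt s\,\beta_s$. Apply (d) conditionally on $\mathcal F_s$. This gives a standard Gaussian vector $N$, independent of $\mathcal F_s$, with $\bbe[N|\mathcal F_s,X]=X^{(s)}$. Define
\[
G'=m'+\frac N{\sqrt{1+s}},\qquad A=\frac{Y_s}s-X,\qquad A'=\frac{Y'}s-G'=\frac{m'}s-\frac N{\sqrt{1+s}}.
\]
The vector $A=B_s/s$ is independent of $X$. Computing covariances shows that $G'$ is standard Gaussian, and that $A'$ is independent of $G'$ and has the law of $A$. Moreover,
\[
\big\|\bbe[A'-A|\mathcal F_s,X]\big\|_2=\|(Y'-Y_s)/s-(m'-m_s)\|_2\leq2\sqrt s\,\beta_s.
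\]
By (b) and scaling, $Z$ has the law of $A-\nabla\Psi(A)$, where $\Psi$ is convex, $\nabla\Psi$ is $1$-Lipschitz and $\sqrt s\,\|\nabla\Psi(A)\|_2=W_2(\sqrt sZ,G)$. Every convex function with $1$-Lipschitz gradient satisfies
\[
\tfrac12\|\nabla\Psi(A')-\nabla\Psi(A)\|^2\leq\Psi(A')-\Psi(A)-\langle\nabla\Psi(A);A'-A\rangle.
\]
Take expectations. The first two terms on the right cancel, and $A$ is a function of $(Y_s,X)$. Hence
\[
\|\nabla\Psi(A')-\nabla\Psi(A)\|_2^2\leq4\beta_sW_2(\sqrt sZ,G).
\]
It remains to note that $Y_s/s-\nabla\Psi(A)$ and $Y'/s-\nabla\Psi(A')$ have the laws of $X+Z$ and $G+Z$.
\end{proof}

\begin{thm}\label{thm:fixed}
There is an absolute constant $a$ such that, for all $d,n\geq1$ and $0<\eps\leq1/e$,
\[
\Delta_2(I_d,n,\eps)\leq10\,n\sqrt d\,\eps^{1-\frac an}.
\]
Let $p\in\{1,2\}$, and let $\theta_n$ be the supremum of the $\theta$ for which $\Delta_p(I_d,n,\eps)/(\sqrt d\,\eps^\theta)$ is bounded over all $d$ and $\eps$. Then
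\[
1-\frac an\leq\theta_n\leq1-\frac1{n+1}.
\]
\end{thm}

\begin{proof}
Let $X$ be admissible, let $a=\max(3,2b)$, and put
\[
u_n=\max_{0\leq j\leq n}W_2\Big(\frac{X_1+\dots+X_j+G_{j+1}+\dots+G_n}{\sqrt n},G\Big),
\]
with independent summands. We prove by induction that $u_n\leq9n\sqrt d\,\eps^{1-a/n}$. For $n\leq3$ this follows from $u_n\leq\sqrt{2d}$.

For $n\geq4$, apply Lemma \ref{lem:swap} at most $n$ times, with $s=1/(n-1)$ and with $Z$ the sum of the other summands. This gives
\[
u_n\leq\sqrt n\,\big(\sqrt s\,\beta_s+2\sqrt{\beta_su_{n-1}}\big).
\]
Both $b/(n-1)$ and $(a+b)/(2(n-1))$ are at most $a/n$. Hence $u_n\leq(2+7.2n)\sqrt d\,\eps^{1-a/n}$, which completes the induction. Adding $W_2(U_n,\sqrt\kappa\,U_n)\leq\eps\sqrt d$ proves the first claim. The upper bound on $\theta_n$ follows from Theorem \ref{thm:lower}(ii).
\end{proof}

\begin{rem}
(i) Since $\sqrt{\Tr(\Sigma)}\leq\|\Sigma^{-1/2}\|_{op}\|\Sigma\|_{HS}$, Theorem \ref{thm:large} improves \eqref{AH}, for $n\geq C_0L$ and up to a constant, in both $\Sigma$ and $\eps$. For $\Sigma=I_d$, the $W_2$ form of \eqref{AH} is due to Courtade, Fathi and Pananjady \cite{CFP}. Together with Theorem \ref{thm:lower} it gives $\theta_1=1/2$. The case $n=1$ belongs to the stability theory for the theorems of Caffarelli and of Bakry and \'Emery; see \cite{DF,CF}.

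(ii) The bounds for strongly log-concave summands in \cite[Theorem 3.4]{Fa} and \cite{EMZ} do not vanish with $\eps$. Sharp $W_2$ bounds with a general covariance, in terms of fourth moments, are given in \cite{FSWW}. Maitre \cite{Ma} recently proved that $\Ent(U_n)\leq2C_P\Ent(U_1)/(n-1+2C_P)$, where $C_P$ is the Poincar\'e constant of $U_1$. For the examples of Section 2, $\Ent(U_1)\asymp d\eps/L$, so the resulting $W_2$ bound again has exponent $1/2$.

(iii) The case $j=1$ of \eqref{deriv} is the projection argument of Johnson and Barron \cite{JB}, whose dimension-free form appears in \cite{Ma}. Iterated Poincar\'e inequalities underlie the higher-order Stein's kernels of \cite{Fa2}. Replacing one summand at a time in $W_2$ is the scheme of \cite{Zh}.

(iv) We do not determine $\theta_n$ exactly for $n\geq2$. By Proposition \ref{prop:one} and the additivity of $W_2^2$, laws with independent coordinates cannot bring it below $n/(n+1)$.
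\end{rem}

\section{Appendix}

Let $I,J\subset\{1,\dots,d\}$, with $p=|I|\geq1$. Let $0<\eta\leq1$ and $\ell\geq1+\log(1/\eta)$. For a symmetric operator $P$ on $\bbr^{I\times J}$ and $x\in\bbr^d$, set
\[
P[x]_{ii'}=\sum_{k,l\in J}P_{ik,i'l}x_kx_l,\quad(\Tr_JP)_{ii'}=\sum_{k\in J}P_{ik,i'k},\quad(\Tr_IP)_{kl}=\sum_{i\in I}P_{ik,il}.
\]
Let $\mathcal P$ be the compact set of those $P$ with $0\leq P\leq\Id$, $\Tr_IP\leq\Id$ and $\|P\|^2\leq p\ell$.

\begin{lem}\label{lem:gauss}
Let $H$ be a symmetric $I\times I$ matrix which is a function of $G=(G_k)_{k\leq d}$, with $0\leq H\leq\Id$ and $\bbe H\leq\eta\Id$. Then:

(i) $\sum_k\|\bbe HG_k\|^2\leq2p\eta^2\ell$;

(ii) $\bbe\langle H;P[G]-\Tr_JP\rangle\leq6p\eta\ell$ for all $P\in\mathcal P$.
\end{lem}

\begin{proof}
Write $G=B_1$ for a Brownian motion $B$. Let $M_t=\sum_k\int_0^tN_k\,dB^k$ be a square integrable martingale of symmetric $I\times I$ matrices, and let $[M]_t=\sum_k\int_0^tN_k^2\,du$. The second derivative of $\Tr\exp$ at $Y$ in the direction $N$ is at most $\Tr(e^YN^2)$, because the logarithmic mean is at most the arithmetic mean. By It\^o's formula, $\Tr\exp(M_t-[M]_t/2)$ is a supermartingale; compare \cite{Tr}. The scalar inequality $y\leq\log(1/\eta)+\eta e^y$ gives
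\[
\langle H;Y\rangle\leq\log(1/\eta)\Tr H+\eta\Tr e^Y
\]
for symmetric $Y$. Taking $Y=M_1-[M]_1/2$, we get
\begin{equation}\label{entropy}
\bbe\langle H;M_1\rangle\leq\tfrac12\bbe\langle H;[M]_1\rangle+p\eta\ell.
\end{equation}
The constant choice $N_k=\eta^{-1}\bbe HG_k$ proves (i).

For (ii), let $\alpha$ be the maximum of the left side over $\mathcal P$, and let $P$ attain it. Let $\widetilde P_{ik,i'l}=P_{il,i'k}$ be its partial transpose, and let $Q=(P+\widetilde P)/2$. We first check that $Q^2\in\mathcal P$.

Write $P=\sum_r\langle S_r;\cdot\rangle S_r$ with $I\times J$ matrices $S_r$. Then $\sum_rS_r^TS_r=\Tr_IP\leq\Id$, so for every $I\times J$ matrix $S$,
\[
|\langle S;\widetilde PS\rangle|=\Big|\sum_r\Tr\big((S_rS^T)^2\big)\Big|\leq\sum_r\|S_rS^T\|^2\leq\|S\|^2.
\]
Hence $Q^2\leq\Id$, and $\|Q^2\|^2\leq\Tr Q^2\leq\|P\|^2\leq p\ell$. Next, $\widetilde P$ is obtained from $P$ by exchanging its $J\times J$ blocks of indices $(i,i')$ and $(i',i)$. Thus $\Tr_I\widetilde P^2=\Tr_IP^2$. Since $Q^2\leq(P^2+\widetilde P^2)/2$, we obtain $\Tr_IQ^2\leq\Tr_IP^2\leq\Id$, as required.

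Now take $M_t=Q[B_t]-t\Tr_JQ$. Then $M_1=P[G]-\Tr_JP$. Since $Q$ is its own partial transpose, $[M]_1=4\int_0^1Q^2[B_t]\,dt$. From $\bbe[B_tB_t^T|G]=t^2(GG^T-I_d)+tI_d$ it follows that
\[
\bbe\langle H;Q^2[B_t]\rangle\leq t^2\alpha+t\eta\Tr Q^2\leq t^2\alpha+tp\eta\ell.
\]
So \eqref{entropy} gives $\alpha\leq\frac23\alpha+2p\eta\ell$, which is (ii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AH} B. Arras and C. Houdr\'e. Covariance representations, $L^p$-Poincar\'e inequalities, Stein's kernels and high dimensional CLTs. arXiv:2204.01088, 2022.
\bibitem{Caf} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. 214, 2000.
\bibitem{CK} Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307, 2026.
\bibitem{CF} T. A. Courtade and M. Fathi. Stability of the Bakry--\'Emery theorem on $\bbr^n$. J. Funct. Anal. 279, 2020.
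\bibitem{CFP} T. A. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. Ann. Inst. H. Poincar\'e Probab. Statist. 55, 2019.
\bibitem{DF} G. De Philippis and A. Figalli. Rigidity and stability of Caffarelli's log-concave perturbation theorem. Nonlinear Anal. 154, 2017.
\bibitem{El} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 2013.
\bibitem{EG} R. Eldan and R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. Invent. Math. 230, 2022.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab. 48, 2020.
\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.
\bibitem{Fa} M. Fathi. Stein kernels and moment maps. Ann. Probab. 47, 2019.
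\bibitem{Fa2} M. Fathi. Higher-order Stein kernels for Gaussian approximation. Studia Math. 256, 2021.
\bibitem{Gu} Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.
\bibitem{Ha} G. Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Related Fields 130, 2004.
\bibitem{JB} O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. Probab. Theory Related Fields 129, 2004.
\bibitem{KL} B. Klartag and J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. Bull. Amer. Math. Soc. 62, 2025.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal. 25, 2015.
\bibitem{LV} L. Leskel\"a and M. Vihola. Conditional convex orders and measurable martingale couplings. Bernoulli 23, 2017.
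\bibitem{Le} B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
\bibitem{Ma} T. Maitre. A dimension-free bound for the entropic central limit theorem. arXiv:2612.22618, 2026.
\bibitem{NP} I. Nourdin and G. Peccati. Normal Approximations with Malliavin Calculus. Cambridge University Press, 2012.
\bibitem{SW} A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. Stat. Surv. 8, 2014.
\bibitem{Ta1} M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.
\bibitem{Ta2} M. Talagrand. How much are increasing sets positively correlated? Combinatorica 16, 1996.
\bibitem{Tr} J. A. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab. 16, 2011.
\bibitem{Zh} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. Probab. Theory Related Fields 170, 2018.
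\end{thebibliography}
\end{document}
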